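# The Optimal Polynomial-Time Rate for Learning Switched Linear Systems of Unknown Order

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how accurately a mean square stable switched linear system of unknown order can be learned in polynomial time from noisy rollouts with observed random switching. The known convergence exponent is governed by the number $s$ of modes. We show that $s$ can be replaced by $\sqrt{s_\rho}$, where $s_\rho\le s$ is an effective number of modes determined by the switching law and the stability margin. The estimator cuts the Hankel matrix into balanced blocks of equally likely switch sequences and thresholds their singular values. It knows neither the order, the stability margin nor the switching law, and it allows Markov switching. We prove matching lower bounds, in both the sample size and the order, for every switching law with positive transition probabilities. They hold unconditionally for low-degree estimators, and for all polynomial-time estimators under the noisy $k$-XOR hypothesis.

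## 1 Introduction

A switched linear system (SLS) of order $n$ with $s\ge2$ modes evolves as
$$x_{t+1}=A_{\theta_t}x_t+Bu_t+\eta_{t+1},\qquad y_t=Cx_t+\xi_t. \tag{1}$$
The input $u_t$, output $y_t$ and random switch $\theta_t\in[s]$ are observed. The state $x_t\in\mathbb R^n$ and the noises $\eta_t,\xi_t$ are hidden.

Sarkar, Rakhlin and Dahleh [1] asked how well such a system can be approximated from $N$ rollouts when $n$ is unknown. They run one regression per switch sequence and obtain squared Hankel error $\tilde O(N^{-\Delta_s})$, where $\rho<1$ is the mean square decay rate and
$$\Delta_x:=\frac{\log(1/\rho)}{\log(x/\rho)}.$$
This is a nonparametric rate, although (1) has only $O(sn^2)$ parameters. How much of the loss is forced by the requirement of efficient computation?

We show that the optimal polynomial-time error is
$$R(n,N):=\min\Big\{(n/N)^{\Delta_{\sqrt{s_\rho}}},\ N^{-\Delta_{s_\rho}}\Big\}, \tag{2}$$
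in the sense of Theorems 1–3. The number $s_\rho\in(1,s]$ is given in Definition 2.

**Example 1.** Take two modes, i.i.d. switching and $n=N^{o(1)}$. For equally likely modes and $\rho=1/2$, the bound of [1] is $N^{-1/2}$, while (2) is $N^{-2/3+o(1)}$. For mode probabilities $(0.99,0.01)$ and $\rho=0.9$, we have $s_\rho\approx1.33$, and the exponent rises from about $0.13$ to about $0.42$.

### 1.1 Related Work

The closest work is [1]. Later finite-sample results treat switched systems whose state is observed [2, 3], or give parametric rates whose constants depend on a chosen full-rank Hankel submatrix [4]. Regression methods for partially observed bilinear systems also face exponential growth in the memory length; see [5]. Hankel concentration bounds for distributions over strings appear in [6]. Hardness of learning automata from random examples goes back to Kearns and Valiant [7], but such results do not identify a convergence exponent for stable systems.

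We use several known ideas. Singular value thresholding is standard in matrix completion [8], and so are balanced unfoldings in tensor completion [9]. Barak and Moitra [10] connected the resulting square-root threshold to random XOR. The quantity $\log s_\rho$ is the classical source coding rate at a prescribed error exponent [11]. Our conversion of noisy bits into Gaussians is a simple relative of the rejection kernels of [12]. The low-degree argument uses the method of Schramm and Wein [13].

The new ingredients are a partition of the Hankel matrix that adapts to the switching law, and a family of systems that attains the resulting bound at every polynomial order.

## 2 Preliminaries

For a word $w=w_1\cdots w_\ell$ over $[s]$, put $A_w=A_{w_\ell}\cdots A_{w_1}$. The Markov parameters of a system $M$ are $f_M(w)=CA_wB$. We take inputs and outputs to be scalar. For fixed larger dimensions, the algorithm is run on each input–output pair.

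The switches form a stationary Markov chain with transition matrix $P$, where $c:=\min_{i,j}P_{ij}>0$. This includes i.i.d. switching. Write $p_w=\Pr(\theta_1\cdots\theta_{|w|}=w)$ and $p(S)=\sum_{w\in S}p_w$.

**Definition 1.** The loss is
$$\mathcal L(f,f')=\sum_w(|w|+1)\,p_w\,(f(w)-f'(w))^2.$$

This is the squared Frobenius distance between the infinite Hankel matrices $[\sqrt{p_{vv'}}f(vv')]_{v,v'}$ used in [1].

For a distribution $q$ on $[s]^2$ whose two marginals both equal $\bar q$, let
$$H(q)=-\sum_{i,j}q_{ij}\log\frac{q_{ij}}{\bar q_i},\qquad D(q)=\sum_{i,j}q_{ij}\log\frac{q_{ij}}{\bar q_iP_{ij}}.$$
The function $H$ is nonnegative and concave. The function $D$ is convex and vanishes at the law $q^*$ of $(\theta_1,\theta_2)$. Both are continuous.

**Definition 2.** Put $\lambda=\log(1/\rho)$. The effective number of modes is
$$s_\rho=\exp\max\{H(q):D(q)\le\lambda\}.$$
We write $\kappa=(\log s_\rho)/\lambda$, so that $\Delta_{\sqrt{s_\rho}}=2/(2+\kappa)$ and $\Delta_{s_\rho}=1/(1+\kappa)$.

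For i.i.d. switching, $\log s_\rho$ is the largest entropy of a distribution within Kullback–Leibler divergence $\lambda$ of the mode distribution. For uniform i.i.d. switching, $s_\rho=s$.

**Definition 3.** The type of a nonempty word consists of its first letter, its last letter and its matrix of transition counts. The empty word has its own type. The class $T(w)$ is the set of words with the same type as $w$.

All words in a class are equally likely. The types of $v$ and $v'$ determine that of $vv'$, so
$$|T(vv')|\ge|T(v)|\,|T(v')|. \tag{3}$$

The parameters $s,P,\rho$ and the bound $\beta$ below are fixed. The notation $\tilde O$ hides constants and powers of $\log N$ that depend only on them, never on $n$. We count real arithmetic operations, with the usual costs for singular value decomposition (SVD) and random sampling.

## 3 Contributions

- **A faster efficient estimator.** An algorithm running in time $\tilde O(N^3)$ has loss $\tilde O(R(n,N))$. It also competes with the best approximation of every lower order (Theorem 1). Its output can be converted into a small stable SLS (Corollary 1).
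- **Matching lower bounds.** Let $n=N^\nu$ for any $\nu>0$. Under the noisy $k$-XOR hypothesis, no polynomial-time estimator improves (2) by a power of $N$ (Theorem 2). The same holds unconditionally for estimators of low degree in the outputs (Theorem 3).
- **The sample complexity.** At the level of exponents, loss $\epsilon$ therefore costs an efficient method
$$\min\{n\,\epsilon^{-1-\kappa/2},\ \epsilon^{-1-\kappa}\}$$
rollouts. The first term is the geometric mean of the parametric cost $n^2/\epsilon$ and the order-free cost $\epsilon^{-1-\kappa}$.

For comparison, $f_M(w)$ is a polynomial of degree $|w|+2$ in $O(n^2)$ unknowns. Standard pseudo-dimension and least squares bounds [14, 15] thus give loss $\tilde O(n^2/N)$ with unlimited computation. We do not use this fact in any proof.

## 4 Problem Formulation and Discussion

### 4.1 Data Generation

We observe $N$ independent rollouts $(u_t,\theta_t,y_t)_{t=0}^{L+1}$, each with $x_0=0$. We take $L=\lceil\log^2N\rceil$, so that the rollout length does not require knowledge of $\rho$.

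**Assumption 1.** The inputs are standard Gaussian. The noises are centered and subgaussian with variance proxy at most one. All these variables are independent of each other and of the switches.

**Assumption 2.** For some $\beta\ge1$, all words $w$ and all $\ell\ge0$,
$$|CA_wB|\le\beta,\qquad\|CA_w\|\le\beta,\qquad\sum_{|w|=\ell}p_w(CA_wB)^2\le\beta^2\rho^\ell.$$

Let $\mathcal M_n$ be the class of mean square stable systems of order at most $n$ that satisfy Assumption 2. The first two bounds are assumed in [1]. The third is the quantitative form of mean square stability used there to control truncation.

### 4.2 Significance of $\sqrt{s_\rho}$

At accuracy $\epsilon$, we can ignore words longer than $\lambda^{-1}\log(1/\epsilon)$ and classes of probability below $\epsilon$. The following proposition counts what remains.

**Proposition 1.**

(a) If a class $T$ has word length at most $\lambda^{-1}\log(1/\epsilon)$ and $p(T)\ge\epsilon$, then $|T|\le(c\epsilon)^{-\kappa}$.

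(b) There are classes $S_b$ of word length $b$ with $|S_b|=s_\rho^{\,b+o(b)}$ and $p(S_b)\ge\rho^{\,b+o(b)}$.

About $\epsilon^{-\kappa}$ Markov parameters matter, and estimating them separately incurs error $\epsilon^{-\kappa}/N$. If they can be arranged in a few rank-$n$ matrices with sides at most $\epsilon^{-\kappa/2}$, the error falls to $n\epsilon^{-\kappa/2}/N$.

Cutting each word at its midpoint does not achieve this, because one half may carry most of the entropy. We therefore let the cut depend on the word.

## 5 Algorithmic Details

The method has three steps:

(a) partition the switch sequences into balanced rectangles;

(b) estimate each rectangle, selecting its rank from the data;

(c) if desired, compress the estimate to a state-space model.

### 5.1 Hankel submatrix selection

For a nonempty word $w$, let $j\ge1$ be the least index such that $|T(w_1\cdots w_j)|^2\ge|T(w)|$. Write $w=v\,i\,v'$, where $i$ is the letter in position $j$. The *cell* of $w$ is
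$$\Gamma(w)=T(v)\cdot i\cdot T(v').$$
We regard functions on this cell as $|T(v)|\times|T(v')|$ matrices and denote the longer side by $a_\Gamma$. The empty word forms a $1\times1$ cell.

**Proposition 2.** The cells partition each class $T$, and every cell in $T$ has $a_\Gamma\le\sqrt{|T|}$. There are $L^{O(s^2)}$ cells of word length at most $L$. On each cell, the Markov parameters of an order-$r$ system form a matrix of rank at most $r$.

### 5.2 Estimation and model selection

Let $E_w$ be the matrix with a single one, at the position of $w$ in its cell.

> **Algorithm 1.** Start with $\hat f=0$. For $\ell=0,\dots,L$:
>
> 1. In rollout $j$, put $W_j=\theta_1\cdots\theta_\ell$. Let $Z_j$ be $y_{\ell+1}u_0$ clipped to $[-\log^3N,\log^3N]$.
> 2. For each cell $\Gamma$ of word length $\ell$, let $N_\Gamma=\#\{j:W_j\in\Gamma\}$. Skip the cell if $N_\Gamma<a_\Gamma$.
> 3. For each remaining cell, form
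> $$Y_\Gamma=\frac{|\Gamma|}{N_\Gamma}\sum_{j:W_j\in\Gamma}Z_jE_{W_j},\qquad\tau_\Gamma=4\log^5N\sqrt{\frac{|\Gamma|a_\Gamma}{N_\Gamma}}.$$
> 4. Define $\hat f$ on $\Gamma$ by keeping the singular components of $Y_\Gamma$ whose singular values exceed $2\tau_\Gamma$.

The algorithm uses none of $n,\rho,\beta,P$.

**Theorem 1.** Let the data come from $M\in\mathcal M_n$, and let $N$ be large in terms of $s,P,\rho,\beta$. Algorithm 1 runs in time $\tilde O(N^3)$. With probability at least $1-1/N$, simultaneously for every $r\ge1$ and every SLS $M'$ of order at most $r$,
$$\mathcal L(\hat f,f_M)\le64\,\mathcal L(f_{M'},f_M)+\tilde O(R(r,N)).$$
In particular, $\mathcal L(\hat f,f_M)=\tilde O(R(n,N))$.

### 5.3 Parameter estimation

**Corollary 1.** Given $1\le r\le N$, one can compute in polynomial time an SLS $\hat M$ of order $O(r\log^4N)$, stable under arbitrary switching, such that with probability at least $1-2/N$,
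$$\mathcal L(f_{\hat M},f_M)=\tilde O\Big(\inf_{\operatorname{order}(M')\le r}\mathcal L(f_{M'},f_M)+R(r,N)\Big).$$

## 6 Lower Bounds

In the noisy $k$-XOR problem, one receives $m$ samples $(\mathbf i,z)$, with $\mathbf i$ uniform in $[d]^k$ and $z\in\{\pm1\}$. In the *null* case, the labels are independent fair signs. In the *planted* case, a hidden $x$ is drawn uniformly from $\{\pm1\}^d$. Given $x$, the samples are independent and
$$\mathbb E[z\mid\mathbf i,x]=\delta\,x_{i_1}\cdots x_{i_k}.$$

**Hypothesis 1.** Fix $k\ge3$. If $m\le d^{O(1)}$, $0<\delta\le1/2$ and $m\delta^2\le d^{k/2-1}$, then every randomized, possibly nonuniform, polynomial-time test distinguishes the two cases with advantage $o(1)$ as $d\to\infty$.

For constant $\delta$, this is the usual conjectured hardness of noisy XOR below $d^{k/2}$ equations. For $m\gg d^k$, it corresponds to the conjectured threshold of tensor PCA [16]. We assume it in the intermediate range as well.

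An estimator may output any description from which $\hat f(w)$ can be evaluated in polynomial time. The next two theorems hold even if it knows $P,\rho,\beta,\nu$, the process noise is zero, and the output noise is standard Gaussian.

**Theorem 2.** Fix $\nu,\omega>0$ and assume Hypothesis 1. No polynomial-time estimator satisfies
$$\Pr\big(\mathcal L(\hat f,f_M)\le N^{-\omega}R(N^\nu,N)\big)\ge2/3$$
for all large $N$ and all $M\in\mathcal M_{N^\nu}$.

Say that an estimator has *degree $J$* if every $\hat f(w)$ is a polynomial of degree at most $J$ in the outputs. Its coefficients may be arbitrary functions of the inputs and switches, and its running time is unrestricted. Least squares estimates of Markov parameters have degree one.

**Theorem 3.** For every $\nu,\omega>0$ there is $\gamma>0$ such that, for all large $N$, every estimator of degree at most $N^\gamma$ satisfies
$$\sup_{M\in\mathcal M_{N^\nu}}\mathbb E\,\mathcal L(\hat f,f_M)\ge N^{-\omega}R(N^\nu,N).$$

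The barrier persists when every mode is a strict contraction.

**Proposition 3.** For uniform i.i.d. switching, Theorems 2 and 3 hold with $N^{-\Delta_{\sqrt s}}$ in place of $R(N^\nu,N)$ on the subclass where $\|A_i\|\le\sqrt\rho$ and $\|B\|,\|C\|\le1$.

## 7 Discussion

The exponent in [1] can be improved for two reasons. Unlikely switch sequences need not be learned, which replaces $s$ by $s_\rho$. Sequences with a common prefix or suffix carry information about each other, which gives the square root. Under Hypothesis 1, no further improvement of the exponent is possible in polynomial time.

These rates are uniform over the class. A fixed system can eventually be learned faster, with constants that depend on its Hankel singular values. Our logarithmic factors have exponent $O(s^2)$ and are not optimized. The lower bounds require the order to be a positive power of $N$, however small. It remains open to locate the order at which the barrier first appears.

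## Appendix A. Probabilistic Inequalities

**Matrix Bernstein inequality [17].** Let $X_j$ be independent centered $a_1\times a_2$ matrices with $\|X_j\|\le K$. Suppose $\|\sum\mathbb EX_jX_j^\top\|$ and $\|\sum\mathbb EX_j^\top X_j\|$ are at most $V$. With probability at least $1-(a_1+a_2)e^{-t}$,
$$\Big\|\sum X_j\Big\|\le\sqrt{2Vt}+2Kt/3.$$

**Hypercontractivity [18].** A polynomial $Q$ of degree $J$ in independent fair signs and standard Gaussians satisfies $\mathbb EQ^4\le9^J(\mathbb EQ^2)^2$.

We also use the scalar Chernoff and Hoeffding inequalities.

## Appendix B. Miscellaneous Results on Low-Rank Approximation

**Lemma 1.** Suppose $\|Y-F\|\le\tau$, and let $\hat F$ keep the singular components of $Y$ above $2\tau$. Then
$$\|\hat F-F\|_F^2\le64\sum_i\min\{\sigma_i(F)^2,\tau^2\}.$$

*Proof.* Let $j$ singular values of $F$ exceed $\tau$, and let $F_j$ be the rank-$j$ truncation of $F$. Weyl's inequality gives $\operatorname{rank}\hat F\le j$. Also $\|\hat F-F_j\|\le4\tau$, so $\|\hat F-F_j\|_F^2\le32j\tau^2$. Hence $\|\hat F-F\|_F^2\le64j\tau^2+2\sum_{i>j}\sigma_i(F)^2$. ∎

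A *tensor train* of rank $r$ is a function $w\mapsto G_\ell(w_\ell)\cdots G_1(w_1)$ on $[s]^\ell$, where the matrices have dimensions at most $r$ and the product is scalar. It is realized by an SLS of order at most $(\ell+1)r$ with one layer of states per position. The Markov parameters of that system vanish at all other lengths.

**Tensor-train rounding [19].** Given a tensor train of length $\ell\ge1$, one can compute in polynomial time a rank-$r$ train whose squared Euclidean error is at most $\ell$ times the least possible at rank $r$.

## Appendix C. Proofs from the Main Paper

### C.1 Proof of Proposition 1

(a) The empty word is trivial, so let the length be $\ell\ge1$. Let $q$ be the empirical law of the $\ell$ transitions of $ww_1$, for $w\in T$. It does not depend on the choice of $w$, and its marginals agree.

The chain with transitions $q_{ij}/\bar q_i$, started at $w_1$, follows each path $ww_1$ with probability $e^{-\ell H(q)}$. Thus $|T|\le e^{\ell H(q)}$. Also $p_w\le c^{-1}e^{-\ell(H(q)+D(q))}$. Consequently
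$$\ell D(q)\le\log\frac1{c\epsilon}=:\lambda L_1,\qquad L_1\ge\ell.$$
Put $q'=(\ell/L_1)q+(1-\ell/L_1)q^*$. Convexity gives $D(q')\le\lambda$, and concavity gives $(\ell/L_1)H(q)\le H(q')\le\log s_\rho$. Therefore $|T|\le s_\rho^{L_1}=(c\epsilon)^{-\kappa}$.

(b) First let $q$ have positive entries, and draw $b$ letters from the stationary chain with pair law $q$. The transition frequencies converge in probability to $q$, and there are $b^{O(1)}$ types. So some class $S_b$ with frequencies $q+o(1)$ has probability at least $b^{-O(1)}$ under this chain.

Each word of $S_b$ has probability $e^{-b(H(q)+o(1))}$ under this chain, and $e^{-b(H(q)+D(q)+o(1))}$ under $P$. Hence
$$|S_b|=e^{b(H(q)+o(1))},\qquad p(S_b)=e^{-b(D(q)+o(1))}.$$
Mixtures with $q^*$ have positive entries, satisfy $D\le\lambda$, and approach a maximizer in Definition 2. A diagonal choice completes the proof. ∎

### C.2 Proof of Proposition 2

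Let $w=viv'$ be cut as in Section 5.1, and take $\tilde w=\tilde vi\tilde v'\in\Gamma(w)$. Then $T(\tilde w)=T(w)$ and $T(\tilde vi)=T(vi)$. If $v$ is nonempty, (3) shows that every prefix of $\tilde v$ has class size at most $|T(v)|<\sqrt{|T(w)|}$. So $\tilde w$ is cut at the same position and has the same cell. This proves that the cells form a partition.

By the choice of the cut, $|T(v)|\le\sqrt{|T(w)|}$. By (3), $|T(v')|\le|T(w)|/|T(vi)|\le\sqrt{|T(w)|}$.

A cell is specified by two types and a letter, which gives the count. The factorization $f(viv')=(CA_{v'})(A_iA_vB)$ gives the rank bound. ∎

### C.3 Proof of Theorem 1

Write $f=f_M$, $f'=f_{M'}$ and $U=\log^3N$.

*Clipping.* From (1), $\mathbb E[y_{\ell+1}u_0\mid W_j=w]=f(w)$. Given the switches, $y_{\ell+1}$ is subgaussian with variance proxy at most $2\beta^2(L+1)+1$. Clipping occurs only if $|u_0|>\log^{3/4}N$ or $|y_{\ell+1}|>\log^{9/4}N$. This has conditional probability $e^{-\Omega(\log^{3/2}N)}$. By Cauchy–Schwarz, for large $N$,
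$$|\mathbb E[Z_j\mid W_j=w]-f(w)|\le1/N. \tag{4}$$

*Concentration.* Fix a cell $\Gamma$, and let $F_\Gamma$ be the matrix of $f$ on it. Condition on which rollouts fall in $\Gamma$, and suppose $N_\Gamma\ge a_\Gamma$. Those rollouts are independent, and their words are uniform on $\Gamma$.

Each matrix $|\Gamma|Z_jE_{W_j}$ has norm at most $|\Gamma|U$. Both of its second-moment matrices have norm at most $|\Gamma|a_\Gamma U^2$. Moreover $|\Gamma|/N_\Gamma\le a_\Gamma$. Matrix Bernstein with $t=\log^2N$ gives
$$\|Y_\Gamma-\mathbb EY_\Gamma\|\le U\sqrt{\frac{2t|\Gamma|a_\Gamma}{N_\Gamma}}+\frac{4Ut|\Gamma|}{3N_\Gamma}\le\frac34\tau_\Gamma.$$
By (4), the bias has norm at most $\sqrt{|\Gamma|}/N\le\tau_\Gamma/4$.

A union bound and the Chernoff inequality now show that, with probability at least $1-1/N$, the following hold for all cells of word length at most $L$:

- $\|Y_\Gamma-F_\Gamma\|\le\tau_\Gamma$ if the cell is not skipped;
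- $N_\Gamma\ge Np(\Gamma)/2$ if $Np(\Gamma)\ge2\log^2N$.

We work on this event.

*Error on one cell.* Put $e_\Gamma=\sum_{w\in\Gamma}p_w(\hat f(w)-f(w))^2$, and recall that $p_w=p(\Gamma)/|\Gamma|$ on $\Gamma$. Lemma 1 gives
$$e_\Gamma\le64\sum_{w\in\Gamma}p_wf(w)^2\le64\beta^2p(\Gamma), \tag{5}$$
which also holds for skipped cells. We claim that
$$e_\Gamma\le64\sum_{w\in\Gamma}p_w(f'(w)-f(w))^2+\tilde O\Big(\frac{a_\Gamma\min\{r,a_\Gamma\}}N\Big). \tag{6}$$
If $Np(\Gamma)<2a_\Gamma\log^2N$, this follows from (5). Otherwise $N_\Gamma\ge Np(\Gamma)/2\ge a_\Gamma$, so $p_w\tau_\Gamma^2=\tilde O(a_\Gamma/N)$. In Lemma 1, bound the first $\min\{r,a_\Gamma\}$ terms by $\tau_\Gamma^2$. Bound the rest by the Eckart–Young theorem, using that $f'$ has rank at most $r$ on $\Gamma$. This gives (6).

*Summation.* Let $\epsilon=R(r,N)$ and $L_0=\lambda^{-1}\log(1/\epsilon)$. Since $\epsilon\ge1/N$, we have $L_0\le L$ for large $N$.

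By (5) and Assumption 2, words longer than $L_0$, including those longer than $L$, contribute at most
$$64\beta^2\sum_{\ell>L_0}(\ell+1)\rho^\ell=\tilde O(\epsilon).$$
Among the other cells, each with $p(\Gamma)<\epsilon$ contributes $\tilde O(\epsilon)$ by (5). For the rest, Propositions 1 and 2 give $a_\Gamma=O(\epsilon^{-\kappa/2})$. Hence
$$\frac{a_\Gamma\min\{r,a_\Gamma\}}N=O\Big(\frac{\min\{r\epsilon^{-\kappa/2},\epsilon^{-\kappa}\}}N\Big)=O(\epsilon),$$
by the definition of $R$. Summing (6) over the $\tilde O(1)$ cells, with weights $\ell+1$, proves the bound.

*Running time.* Class sizes are computed by dynamic programming over the $\tilde O(1)$ types. A cell that is not skipped has both sides at most $N_\Gamma$, so its SVD costs $O(N_\Gamma^3)$. At each length, the numbers $N_\Gamma$ sum to $N$. ∎

### C.4 Proof of Corollary 1

Estimate the initial law and transition matrix from the pairs $(\theta_1,\theta_2)$, and let $\hat p_w$ be the resulting word probabilities. With probability at least $1-1/N$, each parameter has relative error $O(N^{-1/2}\log N)$. Then $\hat p_w/p_w\in[1/2,2]$ for all $|w|\le L$.

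Fix $1\le\ell\le L$. The tensor $\sqrt{\hat p_w}\hat f(w)$ has at most $\sum_\Gamma N_\Gamma^2\le N^2$ nonzero entries, so it is an explicit tensor train of polynomial size. The tensors $\hat p_w^{\pm1/2}$ have rank at most $s$. Hence $\sqrt{\hat p_w}f_{M'}(w)$ has rank at most $sr$ for every $M'$ of order at most $r$.

Round $\sqrt{\hat p_w}\hat f(w)$ to rank $sr$ and divide by $\sqrt{\hat p_w}$. The result has rank at most $s^2r$. Realize these trains by layered systems, add one state for the empty word, and take the direct sum. The resulting system $\hat M$ has order $O(rL^2)$, and every product of $L+1$ of its mode matrices vanishes. Moreover,
$$\mathcal L(f_{\hat M},\hat f)\le4L\,\mathcal L(f_{M'},\hat f).$$
Theorem 1 and the triangle inequality for $\sqrt{\mathcal L}$ finish the proof. ∎

### C.5 The hard systems

The two terms of $R(N^\nu,N)$ agree at $\nu_*=\kappa/(2+2\kappa)$. For $\nu\ge\nu_*$, the rate is constant while the class grows. We may therefore assume $\nu\le\nu_*$.

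Choose $\nu'\in(0,\nu)$ with $\nu-\nu'\le\omega/4$. Define $\alpha\in(0,1/2)$ by
$$\nu'=\frac{\alpha}{\alpha+1/2+1/\kappa}.$$
We fix a large integer $k$ and then let $b\to\infty$.

**The code.** Take $S=S_b$ from Proposition 1, put $d=|S|$, and define
$$\mathcal C=\{1^{b+1}\,2\,v_1\,2\,v_2\,2\cdots v_k\,2:\ v_1,\dots,v_k\in S\}.$$
These $d^k$ codewords have a common type and length $\ell=(k+1)(b+1)+1$.

Two codewords cannot overlap at different positions. Indeed, a proper nonempty suffix of a codeword ends in $2$. If it were also a prefix of a codeword, it would start with $1^{b+1}$. But that run appears only at the start of a codeword.

Let $\pi=p(\mathcal C)$. Then $\pi\ge c^{b+2k+2}p(S)^k$, and $\rho^b=d^{-1/\kappa+o(1)}$. So there is a constant $C_0$, independent of $k$, such that for large $b$,
$$\epsilon:=d^{-k/\kappa-C_0}\le\frac{\min\{\pi,\rho^\ell\}}d. \tag{7}$$

**The parameters.** Set
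$$r=\lceil d^{\alpha k}\rceil,\qquad\mu^2=\frac\epsilon{r\pi},\qquad N=\Big\lceil\frac{r\,d^{k/2-2}}\epsilon\Big\rceil,$$
$$m=\lceil N\pi\log^3N\rceil,\qquad\delta=\mu\log^2N.$$
Then $\log_dN=k(\alpha+1/2+1/\kappa)+O(1)$, where the $O(1)$ term is bounded independently of $k$. It follows that
$$r(\ell+1)d=N^{\nu'+O(1/k)},\qquad\epsilon=N^{-2(1-\nu')/(2+\kappa)+O(1/k)}.$$
For a sufficiently large fixed $k$ and all large $b$, we obtain
$$r(\ell+1)d\le N^{(\nu+\nu')/2},\qquad\epsilon\ge N^{-\omega/2}R(N^\nu,N), \tag{8}$$
$$r\le d^{k/2-3},\qquad\delta\le\tfrac12,\qquad d^{k/2-2}\le m\delta^2\le\tfrac12d^{k/2-1}. \tag{9}$$
For (9), we used $\mu^2\le1/d$ and $N\pi\mu^2=(1+o(1))d^{k/2-2}$.

**The random system.** Draw independent uniform sign functions $x^{a,j}:S\to\{\pm1\}$ for $a\in[r]$ and $j\in[k]$. On $\mathcal C$ put
$$g_a(w)=\prod_{j=1}^kx^{a,j}(v_j),\qquad f=\mu\sum_{a=1}^rg_a,$$
and set these functions to zero elsewhere.

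A layered automaton computes $g_a$ by storing the position and the part of the current block already read. It applies the sign of each block at the following separator, and sends inadmissible letters to zero. It has at most $(\ell+1)d$ states. A direct sum realizes $f$ by an SLS of order at most $r(\ell+1)d$, and this system is stable because it is layered.

All nonzero Markov parameters have length $\ell$. We can therefore scale $C$ and the $A_i$ to have norm at most one and compensate in $B$.

By Hoeffding's inequality, the event
$$\mathcal A=\{\max_w f(w)^2\le rd\mu^2\}$$
fails with probability at most $2d^ke^{-d/2}$. On $\mathcal A$, (7) gives $|f|\le1$ and $\sum_wp_wf(w)^2\le\rho^\ell$. Thus the system belongs to $\mathcal M_{N^\nu}$.

**The data.** Take $\eta=0$ and standard Gaussian $\xi$. An *occurrence* is an appearance of a codeword in $\theta_1\cdots\theta_L$ in some rollout.

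Occurrences are disjoint. Replacing one codeword by another changes neither the positions of the occurrences nor the probability of the switch sequence. Given these positions and all other letters, the occurring codewords $w^1,w^2,\dots$ are therefore independent and uniform on $\mathcal C$.

Let $u^j$ be the input immediately before occurrence $j$. The output immediately after it is
$$\mu u^j\sum_{a\ge2}g_a(w^j)+\zeta_j,\qquad\zeta_j\sim\mathcal N(\mu u^jg_1(w^j),1). \tag{10}$$
All other outputs are pure noise.

Write $\zeta_j=t_jz_j$, with $t_j\ge0$ and $z_j\in\{\pm1\}$. The law of $t_j$ depends only on $\mu u^j$. Given the system, inputs, switches and magnitudes, the signs $z_j$ are independent, with means
$$\delta_j\,g_1(w^j),\qquad\delta_j:=\tanh(\mu u^jt_j). \tag{11}$$

Let $\mathcal E$ be the event that there are at most $m$ occurrences and that all $|\delta_j|\le\delta$. The number of occurrences is a sum of $N$ independent variables in $[0,L]$, with total mean at most $NL\pi$. Also $N\pi\ge d$ and $\mu\log N\le1$. The Chernoff inequality, and Gaussian tail bounds for $|u^j|$ and $t_j$ at level $\log N$, show that $\Pr(\mathcal E^c)$ decays faster than every power of $N$.

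### C.6 Proof of Theorem 2

Suppose such an estimator exists. We construct a test that uses $2m$ XOR samples of bias $\delta$. By (9), these parameters are covered by Hypothesis 1.

*The estimator correlates with $g_1$.* Run it on data from the random system of C.5. Use the inner product that averages over $\mathcal C$, and put $\phi=\hat f/\|\hat f\|$ on $\mathcal C$. If the denominator vanishes, put $\phi=0$.

Let $G$ map the $a$th standard basis vector of $\mathbb R^r$ to $g_a$. For $a\ne a'$, we have $\mathbb E\langle g_a,g_{a'}\rangle^2=d^{-k}$. Hence
$$\mathbb E\|G^*G-I\|_F^2\le r^2d^{-k}=o(1).$$
By (8), with probability at least $2/3-o(1)$, both $\|G^*G-I\|=o(1)$ and
$$\|\hat f-f\|^2\le N^{-\omega/2}\epsilon/\pi=o(r\mu^2).$$
On this event $\|\phi-r^{-1/2}G\mathbf1\|=o(1)$, and therefore $\|G^*\phi-r^{-1/2}\mathbf1\|=o(1)$. All but $o(r)$ indices $a$ then satisfy $\langle\phi,g_a\rangle\ge1/(2\sqrt r)$.

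The data depend on the i.i.d. functions $g_a$ only through their sum. By symmetry,
$$\Pr\Big(\langle\phi,g_1\rangle\ge\frac1{2\sqrt r}\Big)\ge\frac23-o(1). \tag{12}$$

*Simulation.* Identify $[d]$ with $S$, so that each XOR tuple is a uniform codeword. Draw independent uniform sign functions $\sigma^1,\dots,\sigma^k$ on $S$, and multiply each label by $\prod_j\sigma^j(v_j)$. In the planted case, the labels now have mean $\delta g_1(w)$, where the functions $x^{1,j}=x\sigma^j$ are independent and uniform.

Draw $g_2,\dots,g_r$, the inputs, the switches, the pure-noise outputs and the magnitudes $t_j$. None of this requires $g_1$. If $\mathcal E$ fails, answer "null".

Otherwise, replace occurrence $j$ by the codeword of the $j$th XOR sample. Obtain $z_j$ by multiplying its label by an independent sign of mean $\delta_j/\delta$, and form the output (10). By (11), in the planted case this reproduces the joint law of the functions $g_a$ and the data on $\mathcal E$. Run the estimator with its polynomial time limit, setting $\phi=0$ if it fails to return a valid output. Then (12) still holds in the planted case.

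*Validation.* Let $V$ be the average of $z\phi(w)$ over the $m$ samples reserved from the simulation. Given $\phi$ and the hidden signs, its variance is at most $1/m$. Its mean is zero in the null case and $\delta\langle\phi,g_1\rangle$ in the planted case.

Answer "planted" if $V\ge\delta/(4\sqrt r)$. By Chebyshev's inequality and (9), a deviation from the mean of this size has probability at most
$$\frac{16r}{m\delta^2}\le\frac{16}d.$$
The test has advantage at least $2/3-o(1)$. It runs in time polynomial in $d$, since $k$ is fixed. This contradicts Hypothesis 1. ∎

### C.7 Proof of Theorem 3

Choose $\gamma>0$ so small that $J=\lfloor N^\gamma\rfloor$ satisfies $(J+1)^{2+k/2}\le d/8$ for large $b$. Use the random system of C.5. Let $w^*$ be an independent uniform codeword, and put $h=\hat f(w^*)$.

*Conditional correlation.* Condition on $w^*$, the functions $g_2,\dots,g_r$, the inputs, switches, pure-noise outputs and magnitudes $t_j$. These variables are independent of $g_1$. We may now write
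$$h=\sum_{|I|\le J}h_Iz^I,\qquad z^I=\prod_{j\in I}z_j,$$
where $I$ ranges over sets of occurrences. Put $X_j=\delta_jg_1(w^j)$.

On $\mathcal E$, we can generate $z_j$ as follows. With probability $1/2$, use an independent fair sign $e_j$. Otherwise use a sign of mean $2X_j$. Then
$$\mathbb E[h\mid e]=\sum_I2^{-|I|}\tilde h_Ie^I,\qquad\tilde h_I:=\sum_{I'\supseteq I}h_{I'}\,\mathbb EX^{I'\setminus I}.$$
Jensen's inequality gives $\mathbb Eh^2\ge\sum_I4^{-|I|}\tilde h_I^2$.

As in [13], define $K_I$ recursively by
$$\mathbb E[g_1(w^*)X^I]=\sum_{I'\subseteq I}K_{I'}\,\mathbb EX^{I\setminus I'}.$$
Then $\mathbb E[hg_1(w^*)]=\sum_IK_I\tilde h_I$. By Cauchy–Schwarz,
$$\big(\mathbb E[hg_1(w^*)]\big)^2\le\mathbb Eh^2\sum_{|I|\le J}4^{|I|}K_I^2. \tag{13}$$

*Bounding $K_I$.* Call $I$ *closed* if $g_1(w^*)\prod_{j\in I}g_1(w^j)$ equals one for every choice of the hidden signs. A product of values of $g_1$ is either identically one or has mean zero. If $I$ is not closed, then $\mathbb EX^{I\setminus I'}=0$ for every closed $I'\subset I$. Induction shows that $K_I=0$ unless $I$ is closed. In particular, $K_\emptyset=0$.

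A second induction gives $|K_I|\le\delta^j(j+1)^j$ for $|I|=j$, because
$$1+\sum_{i=1}^{j-1}\binom ji(i+1)^i\le\sum_{i=0}^j\binom jij^i=(j+1)^j.$$

A set of size $j$ is closed only if, in each of the $k$ block positions, the $j+1$ blocks can be matched in equal pairs. For independent uniform codewords, this has probability at most $((j+1)/d)^{k(j+1)/2}$.

Thus the expectation of the sum in (13), restricted to $\mathcal E$, is at most
$$\Big(\frac{J+1}d\Big)^{k/2}\sum_{j=1}^J\Big(4m\delta^2(J+1)^{2+k/2}d^{-k/2}\Big)^j\le d^{1-k/2}.$$
Here (9) and the choice of $J$ bound the common ratio by $1/2$.

*The risk.* Off $\mathcal E$, use the trivial factor one in place of the sum in (13). Removing the conditioning by Cauchy–Schwarz gives
$$\big(\mathbb E[hg_1(w^*)]\big)^2\le2d^{1-k/2}\,\mathbb Eh^2.$$
The same holds for every $g_a$. Since $\mathbb Ef(w^*)^2=r\mu^2$, completing the square yields
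$$\mathbb E(h-f(w^*))^2\ge r\mu^2\big(1-2rd^{1-k/2}\big)=(1-o(1))\,r\mu^2. \tag{14}$$
This bound is immediate if $\mathbb Eh^2=\infty$.

*Restriction to the class.* Given the inputs, switches and $w^*$, the error $Q=h-f(w^*)$ is a polynomial of degree at most $kJ$ in the hidden signs and Gaussian noises. The event $\mathcal A$ is independent of this conditioning. Hypercontractivity and $J\le\sqrt d$ give, conditionally,
$$\mathbb E[Q^2\mathbf1_{\mathcal A^c}]\le3^{kJ}\big(2d^ke^{-d/2}\big)^{1/2}\,\mathbb EQ^2=o(1)\,\mathbb EQ^2.$$
So (14) remains true with the factor $\mathbf1_{\mathcal A}$ inside the expectation. Multiplying by $\pi$ shows that some system in $\mathcal M_{N^\nu}$ has expected loss at least $(1-o(1))\epsilon$.

By (8), this proves the theorem for the sample sizes $N_b$ constructed in C.5. For general $N$, take the first $b$ with $N_b\ge N$. Then $N_b=N^{1+o(1)}$, and an estimator for $N$ becomes one for $N_b$ by discarding data. Both bounds in (8) have polynomial slack, so the conclusion holds for all large $N$. ∎

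### C.8 Proof of Proposition 3

Repeat C.5 with $r=1$, $\alpha=\nu'=0$ and $S=[s]^b$, identified with $\mathbb Z_s^b$. Under uniform i.i.d. switching, replacing codewords still preserves probabilities. Use
$$g_1(w)=\prod_{j=1}^kx^{1,j}(v_1+\dots+v_j).$$
The partial sums determine the blocks bijectively, so we identify XOR tuples with these partial sums. The proofs in C.6 and C.7 then apply, with $\epsilon=N^{-\Delta_{\sqrt s}+O(1/k)}$.

The automaton now stores the position and the running sum in $\mathbb Z_s^b$. Each letter $i$ acts by a signed partial permutation matrix $\Pi_i$. Put $A_i=\sqrt\rho\,\Pi_i$. Let $C$ equal $d^{-1/2}$ on each of the $d$ final states and zero elsewhere. Let $B$ be $\mu\sqrt d\,\rho^{-\ell/2}$ times the initial state. This realizes $f=\mu g_1$, with $\|A_i\|\le\sqrt\rho$ and $\|C\|=1$.

Finally, $\pi=s^{-(b+k+2)}\ge d^{-2}$ for large $b$. Increasing $C_0$ by two in (7) ensures $\mu^2=\epsilon/\pi\le\rho^\ell/d$, and hence $\|B\|\le1$. ∎
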